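# Minimax Generalization Bounds for Transformer Training under Wasserstein Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal control formulation of Akman, Saldi and Yüksel, a Transformer is trained on $K$ sequences of $N$ tokens in $\mathbb R^d$, using a squared Wasserstein loss with positional penalty $\lambda$. Their generalization bounds suffer from the curse of dimensionality. We prove that the loss itself forces such a curse, for every training algorithm and already for a single prompt, and we find its exponent. Let $D=d+\mathbf 1_{\{\lambda>0\}}\ge5$ and $N_\lambda=N/\max\{1,\sqrt\lambda\}$. For $K\le N_\lambda^{1-\eta}$, with any fixed $\eta>0$, the minimax excess risk over the best $N$-token output is $K^{-1/2}+N_\lambda^{-2/D}$, up to subpolynomial factors. Thus the learning curve is flat from about $N_\lambda^{4/D}$ to about $N_\lambda$ samples. For fixed $\lambda$, the worst sequence length gives the rate $K^{-2/D+o(1)}$, whereas paired token labels give $1/K$. The lower bound makes a short-range optimal matching decode an error-correcting code.

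**Keywords.** Transformers, generalization bounds, minimax risk, optimal matching, locally decodable codes

**MSC codes.** Primary 68T07; Secondary 62C20, 49Q22, 93E20, 94B35.

## 1. Introduction

A Transformer [24] maps $N$ tokens to $N$ tokens. When its output is compared with a label by optimal transport, as in set prediction [5] and in the measure-valued control model of [1], the correspondence between tokens is chosen by an optimal matching. Akman, Saldi and Yüksel [2] bound the excess risk of such training by a sampling term plus a quantization error. They obtain the same bound for distributionally robust training, and list the curse of dimensionality among its limitations. This leaves a basic question: *Is the curse a feature of their method, or must every way of training pay for it?*

We study the smallest instance of the problem. The prompt is fixed, the label is random, and the model is large enough to produce any output on that prompt. With paired labels this is mean estimation, and the excess risk is at most $1/K$. With the Wasserstein loss, we show that no algorithm can get appreciably below $N_\lambda^{-2/D}$ before seeing about $N_\lambda$ sequences. This quantity has the size of a quantization error, but the obstruction is statistical. Labels are observed exactly, and the competitor also has only $N$ tokens.

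The main difficulty is that the loss is convex in the output measure. A learner allowed to output mixtures can hedge and has no curse. A hard instance must therefore make the $N$ tokens store nearly $N$ bits, with each bit affecting nearly the whole matching cost of some label. We achieve this while moving each token only as far as its neighbors.

### 1.1. Related Work

We group the earlier work by subject.

**Generalization of Transformers:** Norm-based bounds appear in [10, 21], VC-type bounds in [25], and bounds across context lengths in [12]. These measure the complexity of the architecture. Measure-to-measure regression with Transformers is studied in [23]. Our model is that of [1, 2], and our concern is the cost of its loss function.

**Statistical optimal transport:** With one prompt, training is a Wasserstein barycenter problem restricted to $N$ equal atoms. For unrestricted barycenters, dimension-free exponents are known under regularity assumptions [6, 16]. On a fixed support with free weights, mirror descent attains $K^{-1/2}$ up to a logarithm [9], and our first upper bound adapts that method.

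The closest work on sparse barycenters is [19], which proves upper bounds when points are sampled from fixed measures. The exponent $2/D$ is known for plug-in estimation of transport costs from sampled points [8, 17], and Lemma 5.1 uses the entropy argument of those papers. Here, in contrast, whole measures are sampled. The lower bounds of [14] concern distance to a nearly non-unique mean, and those of [3] are computational. Failures of empirical minimization in abstract convex problems are given in [11, 20]. We know of no earlier bound showing a curse of dimensionality in the excess risk of all $N$-atom estimators in our sampling model.

**Codes and switching networks:** We use three classical ideas: decoding Reed–Muller codes along lines (see [26]), composing relay networks to make them reliable [18], and wiring graphs in three dimensions [15]. A bit is stored using the familiar tie between two orthogonal two-point measures; see [6, Figure 1].

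### 1.2. Our contributions

Write $\mathcal E(K,N)$ for the minimax excess risk defined in (2.2), and let $D\ge5$.

- **(I) A plateau that no algorithm avoids.** For every $\eta\in(0,1)$, all large $N_\lambda$ and all $K\le N_\lambda^{1-\eta}$, Theorems 4.2 and 5.3 give
$$c\left(K^{-1/2}+N_\lambda^{-2/D-\eta}\right)\le\mathcal E(K,N)\le C\left(\sqrt{\frac{\log 2K}{K}}+N_\lambda^{-2/D}\right).$$
The constants are uniform over $\lambda\ge1$. The lower bound covers dynamic programming, gradient methods and distributionally robust training with any radius.

- **(II) The exact exponent of the curse.** For fixed $\lambda$, the plateau ends at $K=N^{1+o(1)}$, and $\sup_N\mathcal E(K,N)=K^{-2/D+o(1)}$. Training minimizers attain this rate (Theorem 5.4). A fixed positive positional penalty therefore adds one dimension to the problem.

### 1.3. Notation

- $[n]=\{1,\dots,n\}$, and $e_1,e_2,\dots$ are the coordinate vectors.
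- $|\cdot|$ is the Euclidean norm, and $\mathrm S$ is the closed unit ball of $\mathbb R^d$.
- A *cloud* is a finite multiset of points.
- For clouds of equal size, $\varrho(Z,Y)^2=\min_\pi\sum_i|z_i-y_{\pi(i)}|^2$. This defines a metric.
- The constants $c,C>0$ depend only on $d$, $\eta$ and $\min\{\lambda,1\}$, unless stated otherwise.

## 2. The Doubly Lifted Model with a Fixed Prompt

A sequence $y\in\mathrm S^N$ is lifted to $\mu_y=\frac1N\sum_i\delta_{(i/N,y_i)}$. By Birkhoff's theorem, the loss of [2] is
$$\ell(z,y):=W_{2,\lambda}(\mu_z,\mu_y)^2=\min_{\pi}\frac1N\sum_{i=1}^N\left(|z_i-y_{\pi(i)}|^2+\lambda\frac{|i-\pi(i)|^2}{N^2}\right),\tag{2.1}$$
where $\pi$ ranges over permutations. We identify a token of value $x$ and index $i$ with
$$\xi_i(x)=(x,\sqrt\lambda\,i/N)\in\Omega:=\mathrm S\times[0,\sqrt\lambda]\subset\mathbb R^D,$$
dropping the last coordinate if $\lambda=0$. Then $W_{2,\lambda}$ becomes the usual distance $W_2$. The number $N_\lambda$ measures how many indices a token can travel at unit cost.

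Let $\mathsf T_{\underline U}$ be the Transformer with weights $\underline U$. As in [2], each layer is the sum of a feed-forward term and a self-attention term.

**Assumption 2.1.** The admissible weights form a compact set, every $\mathsf T_{\underline U}$ maps $\mathrm S^N$ into itself, and for some prompt $x$ the map $\underline U\mapsto\mathsf T_{\underline U}(x)$ is onto $\mathrm S^N$.

**Lemma 2.2.** *Assumption 2.1 holds for a class of one-layer ReLU Transformers of hidden width $N+1$.*

*Proof.* Take $x_i=(i/N)e_1$ and set the value matrix to zero. For $z\in\mathrm S^N$, apply the following function to the first coordinate $t$ of each token:
$$z_1+N\sum_{i<N}(z_{i+1}-z_i)\left[(t-\tfrac iN)_+-(t-\tfrac{i+1}N)_+\right].$$
It uses $N+1$ hidden units, sends $x_i$ to $z_i$, and takes values in the convex hull of the $z_i$. Its weights depend continuously on $z$, so they form a compact set. ∎

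Consider a doubly lifted law whose input is always $\mu_x$ and whose label is $\mu_y$, with $y\sim P$. The value function of [2] then equals $V(P,\mathsf T_{\underline U}(x))$, where $V(P,z)=\int\ell(z,y)\,P(\mathrm dy)$. Under Assumption 2.1, the minimax excess risk of training on these laws is
$$\mathcal E(K,N):=\inf_{\hat z}\sup_{P\in\mathcal P(\mathrm S^N)}\Big(\mathbb E\,V(P,\hat z)-\min_{z\in\mathrm S^N}V(P,z)\Big).\tag{2.2}$$
Here $\hat z\in\mathrm S^N$ is any randomized function of $K$ independent labels. A lower bound on (2.2) also applies when arbitrary data laws are allowed.

*Remark 2.3.* If $\lambda\ge4N^2$, the identity is optimal in (2.1). The loss is then the mean squared error, and the sample mean gives $\mathcal E(K,N)\le1/K$.

## 3. Quantitative Results for a Lattice Model

This section builds a hard learning problem for clouds in $\mathbb R^D$, $D\ge3$. We design switching networks that read bits from a memory, draw them on a lattice, and turn them into labels.

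Fix an integer $J\ge3$ and let $q$ be a sufficiently large power of two. Put
$$M=q^J,\qquad m=DJ-2,\qquad s=M/q^2,\qquad n=\binom{q-1+m}{m}\ge\frac{q^m}{m!}.$$
Thus $M^D=q^{m+2}$ and $q^m=M^{D-1}s$. Constants in this section depend only on $D$ and $J$.

### 3.1. Switching networks

A *read-once formula* on a set of $\pm1$ variables is built by AND and OR from literals "variable $i$ equals $b$", using each variable exactly once. Its negation is again read-once, by De Morgan's laws.

**Lemma 3.1.** *There is a map $\mathrm{Enc}:\{\pm1\}^n\to\{\pm1\}^{M^D}$ with the following property. For each $k\in[n]$, the $M^D$ coordinates split into $q^m$ groups of size $q^2$, each carrying a read-once formula that is true on $\mathrm{Enc}(\beta)$ exactly when $\beta_k=1$.*

*Proof.* The $n$ monomials of total degree at most $q-1$ are linearly independent as functions on $\mathbb F_q^m$. Hence there are points $v_1,\dots,v_n$ at which a polynomial of this degree can take arbitrary values. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Choose such a polynomial $p$ with $\chi(p(v_k))=\beta_k$ for all $k$, and let $\tilde p(t,x)$ be its homogenization to degree $q-1$.

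For any $y\in\mathbb F_q^m$, the polynomial $t\mapsto\tilde p(t,y+tv_k)$ has degree at most $q-1$, and its coefficient of $t^{q-1}$ is $p(v_k)$. The sum $\sum_{t\in\mathbb F_q}t^e$ is $0$ for $0\le e<q-1$ and $1$ for $e=q-1$. Therefore
$$\prod_{t\in\mathbb F_q}\chi\big(\tilde p(t,y+tv_k)\big)=\beta_k.$$

Let $\mathrm{Enc}(\beta)$ list $q$ copies of each sign $\chi(\tilde p(t,x))$. The $q^m$ lines in direction $(1,v_k)$ partition $\mathbb F_q^{m+1}$ and define the groups. Iterating $A\oplus B=(A\wedge\neg B)\vee(\neg A\wedge B)$ gives a formula for the parity of $q$ bits in which each bit occurs $q$ times. Use a different copy for each occurrence. ∎

A *network of order $0$* is a *switch*: one edge from a source to a sink, with a polarity $b\in\{\pm1\}$.

A *frame* is a two-terminal graph made of $M^{D-1}$ *strands* in parallel. Each strand is a series-parallel graph with $M$ edges, directed from source to sink. The edges of the frame are indexed bijectively by $[M]^D$. A *network of order $j$* is a frame in which each edge is replaced by a network of order $j-1$, called a *child*. Its switches therefore have addresses in $([M]^D)^j$.

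A *memory* $\sigma$ assigns a sign to every address. A switch is *closed* if this sign equals its polarity, and *open* otherwise. A network of order $0$ *conducts* if it is closed. A network of higher order conducts if every strand has a directed source–sink path of conducting children.

**Lemma 3.2.** *There are networks $\mathcal N^{k,b,\omega}$ of order $J$, indexed by $k\in[n]^J$, $b\in\{\pm1\}$ and permutations $\omega$ of $[q^m]$, such that:*

*(i) For each $\beta:[n]^J\to\{\pm1\}$ there is a memory $\sigma_\beta$ under which $\mathcal N^{k,\beta(k),\omega}$ conducts for all $k,\omega$.*

*(ii) For each memory $\sigma$ and each $k$ there is a sign $b$ such that, for at least half of the $\omega$, every undirected source–sink path in $\mathcal N^{k,b,\omega}$ crosses at least $\Delta:=(s/4)^J$ open switches.*

*Proof.* We define the networks at each order $j\le J$. At order $0$, take a switch of polarity $b$.

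At order $j$, write $k=(k_1,k')$ and identify the coordinates of $\mathrm{Enc}$ with $[M]^D$. Take the $q^m$ formulas for $k_1$ if $b=1$, and their negations if $b=-1$. Draw each as a graph, with AND in series and OR in parallel. List these graphs in the order $\omega$, and join consecutive blocks of $s$ graphs in series to form the strands. The edge with literal "variable $i$ equals $b'$" gets index $i$ and is replaced by $\mathcal N^{k',b',\omega}$.

**Part (i).** At order $0$, store the sign $\beta$. At order $j$, give child $i$ the memory for the table $k'\mapsto\mathrm{Enc}(\beta(\cdot,k'))_i$. By induction, children with true literals conduct. When $b=\beta(k)$, all the formulas used are true, so the network conducts.

**Part (ii).** Assign values from the bottom up. A switch has the value of its memory bit. A group has value $1$ if its formula from Lemma 3.1 is true on the values of the children, and $-1$ otherwise. A network has the majority value of its groups, with ties resolved as $1$. These values depend on $\sigma$ and $k$, but not on polarities or on $\omega$.

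Call $\omega$ good if, in every frame at every level, each strand contains at least $s/4$ groups with that frame's majority value. By Hoeffding's inequality for sampling without replacement [13], a given strand fails with probability at most $e^{-s/8}$. There are polynomially many strands in $q$, and $s\ge q$. So at least half of the $\omega$ are good.

For good $\omega$, we claim that a subnetwork of order $j$ whose sign $b$ differs from its value has at least $(s/4)^j$ open switches on every source–sink path. This is clear for $j=0$. For $j\ge1$, a simple path crosses all the formula graphs of one strand. At least $s/4$ of these formulas are false on the children's values. In each of them the path uses a false literal, that is, it crosses a child whose sign differs from its value. The claim follows by induction. Take $b$ opposite to the value of the whole network. ∎

### 3.2. Layout on the lattice

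Transport can jump between nearby wires. We therefore need a drawing in which jumping gives no substantial shortcut. In the box $\{0,\dots,L_j-1\}^D$, the *lower* and *upper cubes* are the cubes with $M^j$ sites per side at the smallest and largest corners.

**Lemma 3.3.** *For each $j\le J$ there are an integer $L_j$ with $(2M+1)M^j\le L_j\le CM^{j+D+1}$, and interior sites of this box, called memory sites, one for each address and mutually at distance at least $3$, with the following property. In every network of order $j$, each node $u$ can be given a region $G_u$ of non-memory sites so that:*

*(i) If the switch at site $v$ goes from $u$ to $u'$, then $v-e_2\in G_u$ and $v+e_2,\ v\pm e_1\in G_{u'}$.*

*(ii) The source region contains the lower cube, and the sink region contains the upper cube.*

*(iii) If $x\in G_u$ and $x'\in G_{u'}$, the undirected graph distance from $u$ to $u'$ is at most $2|x-x'|_\infty$. In particular, the regions are disjoint.*

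*(iv) If the network conducts, there is a flow taking mass $M^{(D-1)j}$, uniform on the lower cube, to the same mass uniform on the upper cube. It uses only lattice edges within regions, with load at most $4j+1$, and closed switches. A closed switch of polarity $b$ at $v$ carries an amount in $[0,1]$ from $v-e_2$ to $v+be_1$.*

*Proof.* For $j=0$, take $L_0=2M+1$ with the memory site $v$ at the center. The regions $\{x_2<v_2\}$ and $\{x_2\ge v_2\}\setminus\{v\}$ work, with a unit flow along one path. Now let $j\ge1$ and $w=M^j$.

**Step 1: Pipes.** For lattice boxes $B=\prod_a B_a$ and $B'=\prod_a B'_a$, define
$$\Pi(B,B')=\bigcup_{a=1}^D B'_1\times\dots\times B'_{a-1}\times\operatorname{hull}(B_a\cup B'_a)\times B_{a+1}\times\dots\times B_D.$$
Changing one coordinate at a time moves a mass $f$, uniform on $B$, to the same mass uniform on $B'$, inside this set. If all sides of both boxes have at least $w'$ sites, each lattice line carries mass at most $f/(w')^{D-1}$. This bounds the load on each edge.

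**Step 2: The drawing.** Divide each axis into intervals
$$C_0,I_1,C_1,\dots,I_M,C_M,$$
separated by gaps of $w$ sites. Each $I_i$ has $L_{j-1}$ sites. Each corridor $C_i$ consists of $M^D+1$ *lanes* of $w$ sites, again separated by gaps of $w$ sites. Thus $ML_{j-1}\le L_j\le ML_{j-1}+CM^{D+1+j}$, which gives the stated bounds.

The frame has at most $M^D+1$ nodes. Give each its own lane number, with the source first and the sink last. For $\mathbf i\in\{0,\dots,M\}^D$, let $E^u_{\mathbf i}$ be the product of the lanes of $u$ in $C_{i_1},\dots,C_{i_D}$. The *hub* of $u$ is $E^u_{\mathbf 0}$, except that the hub of the sink is $E^u_{(M,\dots,M)}$.

Draw child $\mathbf i\in[M]^D$ in $\prod_aI_{i_a}$. If it goes from $u$ to $u'$, include its source region in $G_u$ and its sink region in $G_{u'}$. Add the following sets:

- to $G_u$, the *lower connector* $\Pi(\text{child's lower cube},E^u_{\mathbf i-\mathbf 1})$ and the *trunk* $\Pi(E^u_{\mathbf i-\mathbf 1},\text{hub of }u)$;
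- to $G_{u'}$, the *upper connector* $\Pi(\text{child's upper cube},E^{u'}_{\mathbf i})$ and the trunk $\Pi(E^{u'}_{\mathbf i},\text{hub of }u')$.

The added sets meet child boxes only in their corner cubes, so they avoid memory sites. Properties (i) and (ii) hold, and the memory sites do not depend on the network.

**Step 3: Separation.** Each strand is connected and has $M$ edges. By induction, every node of the network is within graph distance $M^j$ of both terminals. The graph diameter is thus at most $2w$. Call two sets *far* if their $\ell_\infty$ distance is at least $w$. Property (iii) is automatic for far points.

Mark all lanes, as well as the first $M^{j-1}$ and the last $M^{j-1}$ sites of each $I_i$. The marked intervals are pairwise far, because $L_{j-1}\ge(2M+1)M^{j-1}$. Every point of an added set has at least $D-1$ coordinates in marked intervals that are sides of its two defining boxes.

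Suppose $x,x'$ lie in added sets of different nodes. Since $D\ge3$, they have such a coordinate in common. They are far unless the two marked intervals coincide. That interval cannot be a lane, so both points lie in lower connectors or both lie in upper connectors, necessarily of different children. These connectors are far in any coordinate in which the children's indices differ.

Different child boxes are far. A child box is also far from every trunk and from the connectors of other children. Pairs inside one child box are covered by induction.

It remains to consider $x'$ in a child box and $x$ in a connector of that child, say the lower one. Let $x^\circ$ be the coordinatewise projection of $x'$ onto the child's lower cube. No coordinate of $x$ exceeds the upper end of that cube, so $|x^\circ-x'|_\infty\le|x-x'|_\infty$. The points $x$ and $x^\circ$ belong to the same region, and induction proves (iii).

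**Step 4: The flow.** In each strand, send mass $f=M^{(D-1)(j-1)}$ along a path of conducting children. Pass through each child in the order hub, trunk, connector, child, connector, trunk, hub.

By Step 1, a connector has load at most $1$. An edge lies in at most one lower and one upper connector. A trunk has load at most $f/w^{D-1}=M^{-(D-1)}$, and each node uses at most $2M^{D-1}$ trunks. Since regions are disjoint, the load increases by at most $4$. ∎

### 3.3. From networks to labels

Write $L=L_J$, $F=M^{(D-1)J}$, $c_0=4J+2$ and $R=2Dc_0+2$. The *entrance* is the face $x_1=0$ of the lower cube, and the *exit* is the face $x_1=L-1$ of the upper cube. Each has $F$ sites. Spreading along $e_1$ extends the flow in Lemma 3.3(iv) to one with unit supplies at the entrance, unit demands at the exit, and edge loads at most $c_0$.

Take $r\ge1$ translated copies of the box, at mutual distance at least $L$. Fix also any cloud of *padding points* at distance at least $L$ from all copies. All clouds below contain the padding. From now on, $\sigma$ specifies a memory for each copy, and $\sigma_\beta$ uses the same memory in all copies.

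The *output* $Z_\sigma$ has $R$ points at each non-memory site and the two points
$$a_v^\pm=v\pm\tfrac18(\sigma_ve_1-e_2)$$
at each memory site $v$. The number $N_0$ of points per copy satisfies $L^D\le N_0\le RL^D$.

The *anchor labels* $Y^1$ and $Y^2$ replace each memory pair by $v\pm e_2/4$ and by $v\pm e_1/4$, respectively.

The *test label* $Y^{k,b,\omega}$ is obtained from an output by drawing $\mathcal N^{k,b,\omega}$ in each copy and making three changes.

1. For each lattice edge within a region, move $c_0$ points from each end to its midpoint.
2. At each memory site $v$, move $a_v^\pm$ to $v\mp e_2/2$. If its switch has polarity $b_v$, also move one point from $v+b_ve_1$ to $v+b_ve_1/2$.
3. Remove one point from each entrance site and add one at each exit site.

The choice of $R$ makes these changes possible, and the result does not depend on $\sigma$.

**Lemma 3.4.** *Let $A(Z)=\frac12\varrho(Z,Y^1)^2+\frac12\varrho(Z,Y^2)^2$. Then $A(Z_\sigma)=A_0$ does not depend on $\sigma$, and every cloud $Z$ of the same size satisfies*
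$$A(Z)\ge A_0+\tfrac16\min_\sigma\varrho(Z,Z_\sigma)^2.$$

*Proof.* Let $A_0$ be $1/32$ times the number of memory points. Matching within sites gives $A(Z_\sigma)\le A_0$, so it suffices to prove the inequality.

Let $y^1,y^2$ be the partners of $z\in Z$ in optimal matchings to the anchors. The contribution of $z$ to $A(Z)$ is
$$t=\tfrac12|z-y^1|^2+\tfrac12|z-y^2|^2=\big|z-\tfrac12(y^1+y^2)\big|^2+\tfrac14|y^1-y^2|^2.$$
If $y^1,y^2$ belong to the same memory site $v$, their midpoint is one of $a_v^\pm$ for a unique sign $\sigma_v$. Two such pairs at $v$ give the same sign. Choose the remaining signs arbitrarily. Match $z$ to $a=a_v^\pm$ if $y^1=v\mp e_2/4$, and to $a=y^1$ otherwise. This is a bijection onto $Z_\sigma$.

If $y^1$ is not a memory point, then $|z-a|^2\le2t$. If both partners belong to one memory site, then $|z-a|^2=t-\frac1{32}$. In the remaining case $|y^1-y^2|\ge\frac34$, so $t\ge\frac9{64}$ and
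$$|z-a|^2\le4t+\tfrac1{16}\le6\left(t-\tfrac1{32}\right).$$
Summing over $z$ proves the claim. ∎

**Lemma 3.5.** *For each test label $Y$ one can write $\varrho(Z_\sigma,Y)^2=\kappa(Y)+\mathrm{ex}(\sigma,Y)$, with both terms nonnegative, so that:*

*(i) $\mathrm{ex}(\sigma_\beta,Y^{k,\beta(k),\omega})=0$ for all $\beta,k,\omega$.*

*(ii) $\varrho(Z_\sigma,Y)^2\le rN_0$ for all $\sigma$ and all test or anchor labels $Y$.*

*(iii) For all $\sigma,k$, with $\omega$ uniform and $\Gamma:=F\Delta/44$,*
$$\mathbb E_\omega\big[\mathrm{ex}(\sigma,Y^{k,1,\omega})+\mathrm{ex}(\sigma,Y^{k,-1,\omega})\big]\ge r\Gamma.$$

*Proof.* For $a\in Z_\sigma$ and $y\in Y$, define the reduced cost
$$\bar c(a,y)=|a-y|^2-g_1(a)+g_2(y).$$
Here $g_1=5/32$ at memory points and $1/4$ elsewhere, while $g_2=0$ at edge midpoints and $1/4$ elsewhere. Put $\kappa(Y)=\sum g_1-\sum g_2$, which does not depend on $\sigma$. Let $\mathrm{ex}$ be the least total reduced cost of a matching.

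Direct computation gives $\bar c\ge0$. Within a copy, it vanishes exactly on the following pairs:

- a point at a non-memory site, with a label point at that site or at an incident midpoint;
- $a_v^\pm$ with $v\mp e_2/2$;
- $a_v^+$ with $v+b_ve_1/2$, if the switch is closed;
- $a_v^-$ with $v+b_ve_1/2$, if the switch is open.

All other pairs within a copy have $\bar c\ge1/4$. For a memory point and an occupied incident midpoint, the squared distance is $5/32$ or $13/32$. Every other nonzero reduced cost within a copy exceeds $1/2$.

**Part (i).** The network conducts, so there is a flow from entrance to exit. We turn it into a fractional matching.

If an edge carries net flow $f$ from $x$ to $x'$, serve its midpoint with mass $c_0+f$ from $x$ and $c_0-f$ from $x'$. If the switch at $v$ carries $f$, then:

- serve $v-e_2/2$ with $f$ from $v-e_2$ and $1-f$ from $a_v^+$;
- serve $v+b_ve_1/2$ with $f$ from $a_v^+$ and $1-f$ from $v+b_ve_1$;
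- serve $v+e_2/2$ from $a_v^-$.

Serve all other label points from their own locations. Flow conservation shows that each non-memory site sends exactly $R$ units. Only pairs of zero reduced cost are used, so Birkhoff's theorem gives (i). Every test label occurs in (i) for some $\beta$, so $\kappa(Y)\ge0$.

**Part (ii).** The matching in (i) fixes the padding and moves other points by at most $1/2$. Changing $\sigma$ moves a point by at most $1/4$. The claim for anchors is immediate.

**Part (iii).** In each copy, let $\varphi(u)$ be the least number of open switches on an undirected path from the source to $u$, truncated at $\Delta$. Give this value to every site of $G_u$. By Lemma 3.3(iii), the resulting function is $2$-Lipschitz in $\ell_\infty$. Extend it to the box with the same Lipschitz constant and with values in $[0,\Delta]$.

Define $\Phi$ on the points of both clouds as follows. At a non-memory site it equals $\varphi$. At an occupied midpoint it equals $\varphi$ at a non-memory endpoint of that edge. Set $\Phi(a_v^\pm)=\varphi(v\mp e_2)$, and $\Phi=0$ on the padding. We claim that
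$$|\Phi(a)-\Phi(y)|\le22\,\bar c(a,y).\tag{3.1}$$

On the listed pairs the left side is zero, by Lemma 3.3(i) and because $\varphi$ agrees across closed switches. For other pairs within a copy, $\bar c\ge\frac14$ and $|a-y|^2\le\bar c+\frac14$. Hence the left side is at most $2(|a-y|+2)\le2(3\bar c+8\bar c)$. Pairs of padding points are trivial. All remaining pairs have $\bar c\ge L^2-\frac14\ge\Delta$. This proves (3.1).

Changes 1 and 2 preserve the sum of $\Phi$. Change 3 increases it by $F\varphi(\text{sink})$ in each copy. Summing (3.1) over any matching therefore gives
$$\mathrm{ex}(\sigma,Y)\ge\frac F{22}\sum_{\text{copies}}\varphi(\text{sink}).$$
Apply Lemma 3.2(ii) to each copy. ∎

Put $\theta=\Gamma/(96N_0)\le1/2$. For $\beta:[n]^J\to\{\pm1\}$, let $P_\beta$ produce each anchor with probability $(1-\theta)/2$. With probability $\theta$, it produces $Y^{k,\beta(k),\omega}$ with $k,\omega$ uniform. The next result allows a perturbation, which we will need for the positional encodings.

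**Proposition 3.6.** *Replace each label $Y$ and each output $Z_\sigma$ by clouds $\tilde Y$ and $\tilde Z_\sigma$ within $\varrho$-distance $\zeta$. Write $\tilde{\mathcal R}_\beta(Z)=\mathbb E_{Y\sim P_\beta}\varrho(Z,\tilde Y)^2$. For every estimator $\hat Z$ based on $K\le n^J$ perturbed labels, some $\beta$ satisfies*
$$\mathbb E\,\tilde{\mathcal R}_\beta(\hat Z)-\tilde{\mathcal R}_\beta(\tilde Z_{\sigma_\beta})\ge\frac{r\Gamma^2}{768N_0}-7\zeta\sqrt{rN_0}-4\zeta^2.$$

*Proof.* Let $\mathcal R_\beta$ be the unperturbed risk, and put $\mathcal R^*=\mathcal R_\beta(Z_{\sigma_\beta})\le rN_0$. Let $Z_{\hat\sigma}$ be an output nearest to $\hat Z$, at distance $x$. By Lemma 3.5(ii),
$$\varrho(\hat Z,Y)^2\ge\varrho(Z_{\hat\sigma},Y)^2-2x\sqrt{rN_0}.$$
Write $e=\mathbb E_{k,\omega}\,\mathrm{ex}(\hat\sigma,Y^{k,\beta(k),\omega})\le rN_0$. Lemmas 3.4 and 3.5(i) give
$$\mathcal R_\beta(\hat Z)-\mathcal R^*\ge\frac{x^2}{12}-2\theta x\sqrt{rN_0}+\theta e\ge\theta e-12\theta^2rN_0=:X.$$

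Take $\beta$ uniformly at random. Any given $k$ is absent from the sample with probability at least $1-\theta K/n^J\ge1/2$. On that event, $\beta(k)$ is a fair sign independent of $\hat\sigma$. Lemma 3.5(iii) yields $\mathbb Ee\ge r\Gamma/4$, so $\mathbb EX\ge r\Gamma^2/(768N_0)$.

Finally, $\mathcal R^*+X\le2rN_0$, and Minkowski's inequality gives
$$\tilde{\mathcal R}_\beta(\hat Z)\ge\Big(\sqrt{(\mathcal R^*+X)_+}-\zeta\Big)_+^2\ge\mathcal R^*+X-2\zeta\sqrt{2rN_0},$$
$$\tilde{\mathcal R}_\beta(\tilde Z_{\sigma_\beta})\le\big(\sqrt{\mathcal R^*}+2\zeta\big)^2.$$
Subtract and average over $\beta$. ∎

## 4. Quantitative Results for the Base Model

We now return to sequences. We first record the parametric part of the lower bound.

**Lemma 4.1.** *If $d\ge2$, $K\le N_\lambda$ and $N_\lambda\ge180^2$, then $\mathcal E(K,N)\ge1/(30\sqrt K)$.*

*Proof.* Let $u_1,u_2,u_3$ be unit vectors with sum zero, and put $\epsilon=1/(6\sqrt K)$. Under $P_\pm$, the label is $((-1)^iu_j)_{i\le N}$, where $j$ has probabilities $p^\pm=(\frac13\pm\epsilon,\frac13\mp\epsilon,\frac13)$. Dropping the matching constraint gives
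$$V(P_\pm,z)\ge\frac1N\sum_if_\pm(z_i),\qquad f_\pm(x)=1+|x|^2-2\sum_jp_j^\pm|\langle x,u_j\rangle|.$$
Every signed sum of the $u_j$ has norm at most $2$, so $f_++f_-\ge10/9$.

On the other hand, $f_+(\frac23u_1)=f_-(\frac23u_2)=\frac59-\frac23\epsilon$. The corresponding alternating outputs attain these values up to $\lambda/N^2+4/N\le5/N_\lambda$, using either the identity matching or swaps of neighbors. Hence the two excess risks of any $z$ sum to at least $\frac43\epsilon-10/N_\lambda\ge\epsilon$.

The relative entropy between the two sample laws is at most $24K\epsilon^2=2/3$. By Pinsker's inequality, their total variation distance is below $3/5$. One of the two expected excess risks is therefore at least $\epsilon/5$. ∎

**Theorem 4.2.** *Let $D\ge3$ and $\eta\in(0,1)$. There are $c,C>0$ such that, whenever $N_\lambda\ge C$ and $K\le N_\lambda^{1-\eta}$,*
$$\mathcal E(K,N)\ge c\left(K^{-1/2}+N_\lambda^{-2/D-\eta}\right).$$

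*Proof.* By Lemma 4.1, only the second term needs proof.

**Step 1: Parameters.** Put $a=D^2+D+2$ and $J=\lceil8a/\eta\rceil$. Let $q$ be the largest power of two for which $M=q^J$ satisfies $M^{DJ+5a}\le N_\lambda$. Then $N_\lambda\le CM^{DJ+5a}$, and Section 3 gives
$$\min\{n^J,\Gamma\}\ge cM^{DJ-2},\qquad M^{DJ}\le N_0\le CM^{DJ+a-2}.\tag{4.1}$$
In particular, $n^J\ge cN_\lambda M^{-6a}\ge N_\lambda^{1-\eta}\ge K$ for large $N_\lambda$. Take $r=\lfloor N/N_\lambda\rfloor$ copies, translated by $0,3Le_D,6Le_D,\dots$.

**Step 2: Sequences.** If $\lambda=0$, then $r=1$. Add $N-N_0$ padding points at $-2Le_1$ and scale everything by $h=1/(3\sqrt dL)$. All clouds become sequences in $\mathrm S^N$, with no perturbation.

Suppose $\lambda>0$. The last coordinate must now be represented by the index of a token. Put
$$H=\Big\lfloor\frac{N_\lambda}{6\sqrt dL}\Big\rfloor,\qquad h=\frac{2H\sqrt\lambda}{N},\qquad Q=2RL^{D-1}.$$
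Then $c/L\le h\le1/(3\sqrt dL)$ and $H\ge6Q$ for large $N_\lambda$.

Leave the padding aside for the moment. In each output or label, the last coordinates have the form $t/2$ with $t$ an integer, and each value occurs at most $Q$ times. Give these points the consecutive indices starting at $tH+1$. Their token values are their first $d$ coordinates, multiplied by $h$. All indices are at most $6LrH\le N$. Fill the unused indices with the token $-2Lhe_1$. This defines a sequence in $\mathrm S^N$.

Regard the sequence as the cloud of points $\xi_i(\cdot)/h$, so that index $i$ has last coordinate $i/(2H)$. Each original point has moved by at most $Q/(2H)$. All outputs $Z_\sigma$ have the same filler indices, and we take their fillers as the padding.

We compare the fillers of a label with this padding. The number of original points at or below a given height differs between a label and an output by at most $Q$. Indeed, change 1 carries at most $RL^{D-1}$ points across that height, change 2 carries none, and change 3 carries at most $F\le L^{D-1}$. Hence the filler counts in any initial segment of indices differ by at most $2Q$. Any $5Q$ consecutive indices contain at least $4Q$ fillers. So matching fillers in increasing order shifts each by at most $5Q$ indices.

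Thus Proposition 3.6 applies in both cases, with
$$\zeta\le C\sqrt N\,\frac{N_0}{N_\lambda}.$$

**Step 3: The bound.** Since $N\le2rN_\lambda$, (4.1) gives
$$7\zeta\sqrt{rN_0}+4\zeta^2\le CrN_0\sqrt{N_0/N_\lambda}\le CrN_0M^{-2a-1},\qquad\frac{r\Gamma^2}{768N_0}\ge crN_0M^{-2a}.$$
The first quantity is negligible compared with the second. The loss $\ell$ equals $h^2/N$ times the squared distance $\varrho^2$ between the rescaled clouds, and each competitor $\tilde Z_{\sigma_\beta}$ comes from a sequence in $\mathrm S^N$. Therefore
$$\mathcal E(K,N)\ge\frac{c}{L^2}\,\frac{N_0}{N_\lambda}\,M^{-2a}\ge cM^{-2J-8a}\ge cN_\lambda^{-2/D-\eta},$$
where we used $L\le CM^{J+D+1}$ and $M\le N_\lambda^{1/(DJ)}$. ∎

*Remark 4.3.* The robust minimizers of [2, Section 5] are functions of the sample, so Theorem 4.2 applies to them. Choosing the radius from the data, or randomizing the weights, does not remove the plateau.

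## 5. Upper Bounds and the Exact Exponent

Throughout this section $D\ge5$. We use two standard facts, in which $\mathsf H(\gamma)$ is the logarithm of the $\gamma$-covering number in supremum norm.

First, for independent $X_1,\dots,X_p$ and a class of functions bounded by $B$, symmetrization and Dudley's chaining bound [22] give
$$\mathbb E\sup_f\Big|\frac1p\sum_{i=1}^p\big(f(X_i)-\mathbb Ef(X_i)\big)\Big|\le C\inf_{0\le\alpha\le B}\Big(\alpha+\frac1{\sqrt p}\int_\alpha^B\sqrt{1+\mathsf H(\gamma)}\,\mathrm d\gamma\Big).\tag{5.1}$$
Second, uniformly bounded and uniformly Lipschitz convex functions on a convex body in $\mathbb R^D$ have $\mathsf H(\gamma)=O(\gamma^{-D/2})$, by Bronshtein's theorem [4].

**Lemma 5.1.** *Let $X_1,\dots,X_p$ be independent points of a convex body in $\mathbb R^D$. Let $\psi$ range over the $B$-Lipschitz functions on it for which $\psi-|\cdot|^2$ is concave. Then*
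$$\mathbb E\sup_\psi\Big|\sum_{i=1}^p\big(\psi(X_i)-\mathbb E\psi(X_i)\big)\Big|\le Cp^{1-2/D},$$
*where $C$ depends only on $D$, $B$ and the diameter of the body.*

*Proof.* Translate the body to contain $0$, and normalize $\psi(0)=0$. Apply Bronshtein's theorem to $|\cdot|^2-\psi$, and then (5.1) with $\alpha$ of order $p^{-2/D}$. ∎

For finitely supported $\rho,\nu$ on $\Omega$, linear programming duality provides an optimal potential of the form
$$\psi(\xi)=\min_{\xi'\in\operatorname{supp}\nu}\big(|\xi-\xi'|^2-\psi'(\xi')\big).\tag{5.2}$$
The function $\psi-|\cdot|^2$ is concave, and every probability measure $\rho'$ on $\Omega$ satisfies
$$W_2(\rho,\nu)^2-W_2(\rho',\nu)^2\le\int\psi\,\mathrm d(\rho-\rho').\tag{5.3}$$

**Lemma 5.2.** *Let $N_\lambda\ge1$. If $\lambda>1$, suppose that $\rho$ and $\nu$ give mass $1/N$ to each position. Then $\psi$ is $14$-Lipschitz on $\Omega$.*

*Proof.* It suffices to show that $|\xi-\xi'|\le7$ for every minimizer $\xi'$ in (5.2). This is clear for $\lambda\le1$.

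Let $\lambda>1$, and let $t,t'$ be the last coordinates of $\xi,\xi'$. By symmetry, suppose $t'-t>6$. Positions are spaced by $1/N_\lambda\le1$, so the middle third of $[t,t']$ contains a position $t_0$. Under an optimal plan, the events "source position $\ge t_0$" and "target position $\le t_0$" have probabilities summing to $1+1/N$. Some pair $(\tilde\xi,\tilde\xi')$ in its support therefore satisfies both.

Both pairs attain the minimum in (5.2), which implies $\langle\tilde\xi-\xi,\tilde\xi'-\xi'\rangle\ge0$. But this product is at most $4-(t'-t)^2/9<0$. Hence $|t'-t|\le6$ and $|\xi-\xi'|^2\le40$. ∎

**Theorem 5.3.** *For all $K\ge1$ and $N_\lambda\ge1$,*
$$\mathcal E(K,N)\le C\left(\sqrt{\frac{\log2K}{K}}+N_\lambda^{-2/D}\right).$$

*Proof.* **Step 1: Learning a mixture.** Let $\mathrm S_K\subset\mathrm S$ be a $K^{-1/2}$-net with $\log|\mathrm S_K|\le C\log2K$. Rounding an output to this net changes every loss by at most $4K^{-1/2}$. For distributions $p_1,\dots,p_N$ on $\mathrm S_K$, write
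$$\rho_p=\frac1N\sum_{i=1}^N\sum_{x\in\mathrm S_K}p_i(x)\,\delta_{\xi_i(x)}.$$

Process the labels in order. At each step, take an optimal potential $\psi$ for the current $\rho_p$ and the new label. Update each $p_i$ by exponential weights with losses $\psi(\xi_i(x))$. By Lemma 5.2, these losses have oscillation at most $28$. The regret at each index is thus at most $28\sqrt{(K/2)\log|\mathrm S_K|}$ [7, Theorem 2.2].

Average over indices and apply (5.3). Each iterate is independent of the next label, and $W_2(\cdot,\nu)^2$ is convex under mixtures. The average iterate $\bar p$ therefore satisfies
$$\mathbb E\int W_2(\rho_{\bar p},\mu_y)^2\,P(\mathrm dy)\le\min_zV(P,z)+C\sqrt{\frac{\log2K}K}.\tag{5.4}$$

**Step 2: Producing $N$ tokens.** Draw $\hat z_i\sim\bar p_i$ independently, and put $X_i=\xi_i(\hat z_i)$. Condition on $\bar p$. By (5.3) and Lemma 5.2, simultaneously for all $y$,
$$\ell(\hat z,y)-W_2(\rho_{\bar p},\mu_y)^2\le\frac1N\sup_\psi\sum_{i=1}^N\big(\psi(X_i)-\mathbb E\psi(X_i)\big),$$
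with $\psi$ as in Lemma 5.1 and $B=14$. Split the indices into at most $2N/N_\lambda$ consecutive groups of size at most $\lceil N_\lambda\rceil$. Each group lies in a slab of $\Omega$ of length at most one. Applying Lemma 5.1 to each group bounds the expectation by $CN_\lambda^{-2/D}$. ∎

**Theorem 5.4.** *Fix $\lambda\ge0$, and let $C$ depend on $d$ and $\lambda$. Every minimizer $\hat z$ of the empirical risk satisfies*
$$\mathbb E\,V(P,\hat z)-\min_zV(P,z)\le C\min\{N,K\}^{1/2-2/D}\sqrt{\frac{\log2K}{K}}.\tag{5.5}$$
*Consequently, as $K\to\infty$,*
$$\sup_N\mathcal E(K,N)=K^{-2/D+o(1)}.$$

*Proof.* The functions $\ell(z,\cdot)$ take values in $[0,4]$. Rounding each token to a net shows that their entropy is at most $CN\log(8/\gamma)$ for $\gamma\le4$.

For a second bound, note that every potential (5.2) is $2\operatorname{diam}(\Omega)$-Lipschitz. Draw $p$ independent points from $\mu_z$. By (5.3) and Lemma 5.1, some realization has an empirical measure $\rho$ with
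$$\sup_y\big|\ell(z,y)-W_2(\rho,\mu_y)^2\big|\le Cp^{-2/D}.$$
Take $p$ of order $\gamma^{-D/2}$ and round these points to a net of $\Omega$. Together, the two bounds give
$$\mathsf H(\gamma)\le C\min\{N,\gamma^{-D/2}\}\log(8/\gamma).$$

The excess risk is at most twice the uniform deviation in (5.1). If $N\ge K$, take $\alpha=K^{-2/D}$. If $N<K$, take $\alpha=0$ and split the integral at $N^{-2/D}$. Since $D>4$, both cases give (5.5).

It follows that $\sup_N\mathcal E(K,N)\le CK^{-2/D}\sqrt{\log2K}$. For the reverse bound, apply Theorem 4.2 with the least $N$ such that $N_\lambda^{1-\eta}\ge K$. Since $\eta$ is arbitrary, the exponent is $2/D$. ∎

*Remark 5.5 (A jump in sample complexity).* Fix $\lambda$ and a small $\eta>0$, and let $N$ be large. Excess risk $N^{-2/D+\eta}$ can be reached with $N^{4/D}$ sequences. Excess risk $N^{-2/D-2\eta}$ requires at least $N_\lambda^{1-\eta}$ sequences, and $N^{1+5\eta}$ suffice. By (5.4), a predictor allowed to output a mixture has no such jump.

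## 6. Conclusion

Under Wasserstein supervision, a Transformer that can produce any output on one prompt has worst-case rate $K^{-2/D+o(1)}$ over sequence lengths. For such models, no change of quantization, optimizer or ambiguity set gives a dimension-free exponent uniformly in $N$. The curse comes from combining a matching loss with exactly $N$ output tokens. It disappears if the pairing is enforced (Remark 2.3) or if mixtures are allowed (5.4).

The results have three limitations. The lower bound needs a model that can store about $N_\lambda$ bits, so it does not contradict parameter-counting bounds for small models. It is a worst-case statement, with a loss of $N_\lambda^\eta$ and very large constants. Finally, the upper bounds concern one prompt, and we have not determined the exact decay of the minimax risk beyond the plateau.
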